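# Privacy-Preserving Fusion With Fully Intercepted Channels: Shared Unstable Modes as Secret Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secrecy codes for remote estimation rely on packets that the legitimate user receives and the eavesdropper misses. In a sensor network, many channels may offer no such packet. We determine when the remaining channels can protect the whole plant. The plant is linear, unstable and Gaussian, with nondegenerate noise and no eigenvalue on the unit circle. The sensors use independent finite-rate channels with i.i.d. dropouts and hold no secret key. They have a public random seed, and they hear all acknowledgments and one public flag. Two conditions are identified. The first is a capacity condition that bounded mean-square error requires even without an eavesdropper. The second asks that every group of fully intercepted sensors that observes an unstable direction share one with the other sensors. Under both conditions, the user's error can be kept bounded while the optimal eavesdropper's error covariance stays arbitrarily close to the open-loop covariance, in relative terms, at all times and in all directions. If the second condition fails and the measurement noise is large enough, no code achieves this. The two conditions are thus necessary and sufficient for private fusion at every measurement-noise level. In particular, one imperfectly tapped channel can protect an arbitrarily large network.

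## I. Introduction

A fusion center estimates the state of a plant from data sent by several sensors over unreliable wireless channels. An eavesdropper may overhear the same channels. Privacy-preserving fusion seeks encoders that keep the state available to the legitimate user and hidden from the eavesdropper, preferably without distributing keys.

The main resource for this purpose is the *critical event*, in which the user receives a packet that the eavesdropper misses. For one sensor with real-valued packets, state-secrecy codes [2], [3] use a single such event to hide the current state asymptotically, while the user's estimate stays optimal. Finite alphabets are treated for a scalar plant with bounded disturbances in [4]. Selective encryption, which removes directions from the eavesdropper's observable subspace, is studied in [5].

Huang, Liu and He [1] brought this approach to several sensors with quantized packets and different dropout rates. They relate the user's error to the total channel capacity, and they argue that a critical event on *one* channel protects the fused estimate. Their eavesdropper, however, runs a prescribed filter that also fuses wrongly decoded data, and secrecy means that the mean error of this filter diverges. An optimal eavesdropper uses the conditional mean, which is unbiased, and can discard the corrupted channel. It is therefore open whether one channel can really protect the others. The prospects look poor, because a fully intercepted sensor has no key, receives no secret, and may be the only observer of an unstable mode.

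In this paper, we show that such protection is possible and identify the structure that permits it. For Gaussian plants with nondegenerate noise and no eigenvalue on the unit circle, the contributions are as follows.

1. Under a capacity condition (C1) and an overlap condition (C2), we construct finite-rate encoders with bounded user error. The eavesdropper's entire record is nearly independent of each event of the trajectory, including events about past states and stable modes. The encoders use a public seed, broadcast acknowledgments and one flag.
2. Condition (C1) is necessary even without an eavesdropper. Hence, under (C2), privacy does not shrink the set of admissible rates and dropout probabilities.
3. If (C2) fails, privacy is impossible for all sufficiently large measurement noise, whatever public feedback is used.

Condition (C1) combines the forms of the data-rate bounds in [6], [7] and the multi-sensor bounds in [8], [9]; see also [10]. Its necessity follows by the entropy-power method of [6], [7]. Condition (C2) is a dynamical relative of positive secret-key capacity in the i.i.d. source model of Csiszár and Narayan [11], [12], and our set-up phase adapts their communication for omniscience. That model allows a small probability of decoding failure, whereas here one undetected key error could make the mean-square error diverge. Drawing a key from the plant state was proposed in [13], and drawing it from channel noise in [14]. Our confidentiality criterion is a form of entropic security [15], [16], and its proof extends the collision argument of [17]. We also borrow a Lyapunov function built from exterior powers [18] and the weighting of candidates used in searching with lies [19].

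Section II states the problem. Section III gives the main theorem, the code, its analysis and the converse. Section IV presents examples, and Section V concludes.

*Notations:* Logarithms have base 2. $|x|$ is the Euclidean norm, $\|X\|$ the operator norm, and $\|\cdot\|_q$ the $L^q$ norm of a random variable. For $P>0$, $|f|_P=(f^\top Pf)^{1/2}$ and $\mathcal B(P)=\{z:z^\top P^{-1}z\le1\}$. The geometric mean of the $d$ largest singular values of $X$ is $\mu_d(X)$. Floors of vectors are taken entrywise. We write $\mathcal M=\{1,\dots,M\}$ and $S^c=\mathcal M\setminus S$.

## II. Problem Statement

### A. Multi-Sensor System and Channels

Consider
$$x_{k+1}=Ax_k+w_{k+1},\qquad y_{i,k}=C_ix_k+v_{i,k},\qquad i\in\mathcal M. \tag{1}$$
The vectors $x_0,w_k,v_{i,k}$ are independent, zero-mean and Gaussian, with covariances $\bar P_0,Q,R_i$.

**Assumption 1.** $\bar P_0,Q,R_i>0$. The matrix $A$ has no eigenvalue on the unit circle and at least one outside it.

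Choose coordinates with $A=\mathrm{diag}\{A_u,A_s\}$ and $C_i=[C_{i,u}\ \ C_{i,s}]$, where $A_u\in\mathbb R^{n\times n}$ is the unstable part. Let $O_i\subset\mathbb R^n$ be the row space of the observability matrix of $(C_{i,u},A_u)$, and let $\pi_i$ be the orthogonal projector onto it. For $S\subset\mathcal M$, put
$$O_S=\sum_{i\in S}O_i,\qquad h(S)=\log\big|\det(A_u^\top|_{O_S})\big|.$$

In slot $k$, sensor $i$ sends a packet of $r_i\ge1$ bits. The user receives it if $\gamma_{i,k}=1$, and the eavesdropper receives it if $\gamma^e_{i,k}=1$. The pairs $(\gamma_{i,k},\gamma^e_{i,k})$ are i.i.d. in $k$, independent across $i$, and independent of the plant. We assume $\bar\gamma_i=\Pr\{\gamma_{i,k}=1\}>0$.

Sensor $i$ is *shielded* if $\Pr\{\gamma_{i,k}=1,\gamma^e_{i,k}=0\}>0$. Otherwise it is *exposed*, and the eavesdropper obtains every packet that it delivers.

### B. Encoding Mechanisms

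After each slot, the user broadcasts all acknowledgments $\gamma_{1,k},\dots,\gamma_{M,k}$ and possibly a further finite message. All sensors and the eavesdropper hear the broadcast. A packet of sensor $i$ may depend on its own measurements so far, its private randomness, past broadcasts and a public random seed. The seed is independent of the plant and the channels.

The eavesdropper knows the code. Its record $\mathscr E$ is the $\sigma$-algebra generated by the seed, the broadcasts and the intercepted packets over the infinite horizon. Let $\mathscr X$ be the $\sigma$-algebra of all states and measurements.

### C. Problem

**Definition 1.** A code is *available* if the user has a causal estimate with $\sup_k\mathbb E|x_k-\hat x_{k|k}|^2<\infty$. It is *$\varepsilon$-confidential* if
$$|\Pr\{\mathsf A\cap\mathsf E\}-\Pr\{\mathsf A\}\Pr\{\mathsf E\}|\le\varepsilon\quad\text{for all }\mathsf A\in\mathscr X,\ \mathsf E\in\mathscr E.$$

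Let $P_k^e=\mathbb E[\mathrm{Cov}(x_k\mid\mathscr E)]$ be the error covariance of the best noncausal eavesdropper. An $\varepsilon$-confidential code satisfies
$$P^e_k\ge(1-14\sqrt\varepsilon)\,\mathrm{Cov}(x_k)\quad\text{for all }k. \tag{2}$$
Indeed, Davydov's inequality [20, Cor. A.2] gives $|\mathrm{Cov}(X,Y)|\le8\sqrt\varepsilon\|X\|_4\|Y\|_4$ for $\mathscr X$-measurable $X$ and $\mathscr E$-measurable $Y$. Take $X=f^\top x_k$ and $Y=\mathbb E[X\mid\mathscr E]$. Then $\mathrm{Var}\,Y\le8\sqrt{3\varepsilon}\,\mathrm{Var}\,X$.

**Problem 1.** Determine when an available $\varepsilon$-confidential code exists for every $\varepsilon>0$ and all measurement-noise covariances $R_i$.

## III. Main Results

Define the capacity of channel $i$ in dimension $d>0$ by
$$\mathscr C_i(d)=-\frac d2\log\big(1-\bar\gamma_i+\bar\gamma_i2^{-2r_i/d}\big).$$
The capacity used in [1] is the limit of $\mathscr C_i(1)$ as $r_i\to\infty$, up to the base of the logarithm. Our conditions are the following.

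**(C1)** Every nonzero $A_u$-invariant subspace $W$ satisfies
$$\sum_{i:\,C_{i,u}W\ne0}\mathscr C_i(\dim W)>\log|\det(A_u|_W)|.$$

**(C2)** Every set $U$ of exposed sensors with $O_U\ne0$ satisfies $O_U\cap O_{U^c}\neq0$.

**Theorem 1.** Let Assumption 1 hold.

1. If (C1) and (C2) hold, an available $\varepsilon$-confidential code exists for every $\varepsilon>0$. Besides the acknowledgments, its user broadcasts only a flag, raised at most once.
2. If (C1) fails, no code is available.
3. If (C1) holds and (C2) fails, there is a $\sigma$ with the following property. Whenever all $R_i\ge\sigma^2I$, every available code violates $P^e_k\ge\frac{15}{16}\mathrm{Cov}(x_k)$ for all large $k$.

Consequently, the codes sought in Problem 1 exist if and only if (C1) and (C2) hold.

The idea of part 1 is that a group $S$ learns new digits of the unstable state at rate $h(S)$. Each sensor uses digits that the user has already recovered as its key. The ciphertexts look uniform provided that every group sends fewer bits than it acquires. A group with a shielded sensor gets its surplus from critical events. Any other group gets it because, by (C2), the remaining sensors can carry part of its load.

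Sections III-A to III-D prove part 1, and Section III-E proves parts 2 and 3.

### A. Distributed Fusion Encoder

Assume (C1) and (C2). Then $O_{\mathcal M}=\mathbb R^n$, since otherwise $O_{\mathcal M}^\perp$ violates (C1). Sensors with $O_i=0$ send zeros and are removed from $\mathcal M$. It follows that
$$\text{every nonempty }S\text{ contains a shielded sensor or has }O_S\cap O_{S^c}\ne0. \tag{3}$$

**Local samples.** Put $\theta=x_0^u+\sum_{j\ge1}A_u^{-j}w_j^u$, a nondegenerate Gaussian vector. Then $x^u_k=A_u^k\theta+\tilde x_k$ with $\tilde x_k=-\sum_{j>k}A_u^{k-j}w^u_j$, and
$$y_{i,k}=C_{i,u}A_u^k\theta+q_{i,k}+v_{i,k},\qquad q_{i,k}=C_{i,u}\tilde x_k+C_{i,s}x^s_k. \tag{4}$$
Both $\tilde x_k$ and $x_k^s$ have bounded variance, so the user need only estimate $A_u^k\theta$. At sampling times $n\le k_0<k_1<\cdots$, a fixed linear map of its last $n$ measurements gives sensor $i$
$$\xi_{i,t}=\pi_iA_u^{k_t}\theta+\tilde v_{i,t}\in O_i.$$

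The noise $\tilde v$ is Gaussian and arises from exponentially decaying filters, so its covariance operator on $\ell^2$ is bounded. Dividing all signals by a large constant makes the norm $\sigma_0^2$ of this operator as small as we wish. For any prescribed $\Lambda$, we can therefore arrange that
$$\mathbb E\exp\Big(\Lambda\sum_{t\in I}\sum_i|\tilde v_{i,t}|\Big)\le2^{|I|}\quad\text{for every finite }I. \tag{5}$$
Indeed, $\Lambda|v|\le\frac1{4M}+M\Lambda^2|v|^2$ bounds the left side by $e^{|I|/4}(1-2M\Lambda^2\sigma_0^2)^{-nM|I|/2}$.

**Blocks.** Transmission proceeds in *frames*. Each frame has $Z$ *ordinary blocks* of $L$ slots, followed by one *service block* of $Z_0L$ slots. Block $t=0,1,\dots$ has length $k_{t+1}-k_t$, describes the samples $\xi_{i,t}$, and starts in slot $k_t+D_0$ for a fixed delay $D_0$.

In this subsection $L$ is large, and $Z,Z_0,c_0,c_1,C,C_1$ do not depend on $L$. Put
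$$F=A_u^L,\quad F_t=A_u^{k_{t+1}-k_t},\quad \Gamma=L\|F\|\le2^{C_1L},\quad \bar r=\sum_ir_i.$$
There is a $c_1>0$ with $\|F_t^{-1}\|\le2^{-c_1L}$. Let $B_S$ be the number of bits that the channels in $S$ deliver in an ordinary block.

**Lemma 1.** There is a $c_0>0$ such that, for large $L$, every $S$, $N=O_{S^c}^\perp$ and $1\le d\le\dim N$,
$$\mu_d(F|_N)\,\|2^{-B_S/d}\|_2\le2^{-3c_0L}.$$

*Proof.* Let $h_d$ be the sum of the logarithms of the $d$ largest eigenvalue moduli of $A_u|_N$. Gelfand's formula for the $d$-th exterior power gives $\mu_d(F|_N)=2^{Lh_d/d+o(L)}$. Also $\|2^{-B_S/d}\|_2=2^{-L\sum_{i\in S}\mathscr C_i(d)/d}$. It thus suffices to show $\sum_{i\in S}\mathscr C_i(d)>h_d$.

Suppose that $d=\dim N$, or that the $d$-th modulus exceeds the next one. Then the claim follows from (C1) for the corresponding spectral subspace of $N$, which only sensors in $S$ observe. Between consecutive such values, and between 0 and the first, $h_d$ is linear. Each $\mathscr C_i$ is nonnegative and concave, being a perspective of the concave function $b\mapsto-\log\mathbb E2^{-br_i\gamma_{i,k}}$. The claim follows for all $d$. ∎

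**Reports.** All parties maintain a matrix $P$ that depends only on the acknowledgments. In block $t$ it starts at $P_t$ and ends at $\hat P_t$, with
$$P_0=FF^\top,\qquad P_{t+1}=L^2F_t\hat P_tF_t^\top. \tag{6}$$
A *report* of sensor $i$ has a unit direction $f\in O_i$ and a step $\Delta\ge1$. It consists of the binary digits of $\lfloor f^\top\xi_{i,t}/\Delta\rfloor$, least significant first, so that $a$ digits give this integer modulo $2^a$. With $a$ digits delivered, the report is *ripe* if
$$2^a\Delta\ge L(|f|_P+\Delta). \tag{7}$$
*Closing* a ripe report replaces $P$ by $P'=(P^{-1}+ff^\top/\Delta^2)^{-1}$. This lowers $\frac12\log\det P$ by the *gain* $g=\frac12\log(1+|f|_P^2/\Delta^2)$, and
$$2^{-2g}P\le P'\le P,\qquad |f|_{P'}\le\Delta,\qquad g\le a. \tag{8}$$
At most $L$ reports will be closed in any block. By induction, $\hat P_t\ge I/(L+1)$ and $P_t\ge2^{2c_1L}I$.

Reports and the check and parity words below form the *plaintext*. A packet is repeated until it is acknowledged, its report is discarded, or the block ends. Repeated bits are counted once. Idle sensors send zeros.

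**Ordinary blocks.** Put $\ell=\lceil\sqrt L\rceil$, $\Theta=2^{2\bar rL}$ and $m_i=\lceil L^{i/(M+1)}\rceil$ for $0\le i\le M$. Sensor $i$ first sends the *check word* $\lfloor2^\ell\chi_i^\top\xi_{i,t}\rfloor\bmod2^\ell$, where $\chi_i\in O_i$ is chosen in Lemma 4.

Let $f_i$ maximize $|f|_{P_t}$ over unit vectors of $O_i$. Sensor $i$ is *active* if $|f_i|_{P_t}\ge\Theta$. An active sensor always has one open report, whose digits it sends once its check word is delivered. The report has direction $f_i$ and step $2^{-m_i}|f_i|_P$, evaluated when it is opened. At the end of a slot in which some report is ripe, the ripe report with the largest index $i$ is closed. The reports of all $j<i$ are discarded, and the active sensors $j\le i$ open new ones.

**Lemma 2.** In an ordinary block, $o(L)$ reports are closed, and all steps of an active sensor satisfy $\Delta\ge|f_i|_{P_t}/\Theta\ge1$. Let $g_i$ be the total gain of sensor $i$. Then sensor $i$ sends at most $g_i+o(L)$ plaintext bits, and $g_i\ge B_{\{i\}}-o(L)$ if it is active.

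*Proof.* By (8), the total gain is at most $\bar rL$, so $P\ge2^{-2\bar rL}P_t$ throughout the block. This gives the bound on $\Delta$. Between the opening and closing of a report of sensor $i$, $|f_i|_P$ falls by a factor of at least $2^{m_i}$. Hence sensor $i$ closes at most $\bar rL/m_i$ reports.

A report that is ripe at the end of a slot is closed or discarded. Thus every report of sensor $i$ has $a\le m_i+O(\log L)$.

Consider a report of sensor $i$ as it is closed. If it is one slot old, then $a\le r_i$. Otherwise it was not ripe when tested a slot earlier. Since that test, at most one report has been closed, with a lower index and a gain of at most $m_{i-1}+1$. Therefore
$$2^{a-r_i}\Delta<L\,2^{m_{i-1}+1}(|f_i|_P+\Delta),$$
and $a\le g+m_{i-1}+O(\log L)$.

Each closing by sensor $i$ thus wastes $O(m_{i-1}+\log L)$ bits, including the discarded reports. The check words and the final open reports account for $O(\ell+m_M)$ bits. The total waste is $O(L^{M/(M+1)}\log L)=o(L)$. ∎

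Put $\rho=2^{-2c_0L}$ and $V_t=\max_{1\le d\le n}G^d\mu_d(P_t^{1/2})$, where $G\ge1$ is fixed next. Always $\|P_t\|^{1/2}\le V_t$ and $V_{t+1}\le L\|F_t\|V_t$.

**Lemma 3.** There are $G,V_*\le2^{O(L)}$, independent of $Z$ and $Z_0$, such that an ordinary block with $V_t\ge V_*$ has $\|V_{t+1}\|_2\le\rho V_t$, conditionally on the past.

*Proof.* Put $\vartheta=\rho/(n\Gamma)$, $D=\Theta^3\|F\|$, $G=\vartheta^{-n}D$ and $V_*=G^{2n}$. It suffices to bound each of the $n$ terms defining $V_{t+1}$ by $\rho V_t/n$ in $L^2$. This is immediate if $G^d\mu_d(P_t^{1/2})<\vartheta V_t$, so assume the contrary.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $P_t^{1/2}$, and put $\sigma_{n+1}=1$. We have $\sigma_1\cdots\sigma_d\ge(\vartheta V_t)^dG^{-d^2}$, while $\sigma_1\cdots\sigma_j\le V_t^jG^{-j^2}$ for $j\le n$. Hence $\sigma_d\ge\vartheta^nG^{1-2d}V_t$ and, if $d<n$, $\sigma_{d+1}\le\vartheta^{-n}G^{-1-2d}V_t$. In all cases $\sigma_d\ge D\sigma_{d+1}$.

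Let $S=\{i:|f_i|_{P_t}\ge\Theta\sigma_{d+1}\}$. These sensors are active, and their steps are at least $\sigma_{d+1}$. A closing raises each eigenvalue of $P^{-1}$ by at most $\Delta^{-2}$. A closing by $S$ therefore shrinks each of the $n-d$ shortest axes of $\mathcal B(P)$ by at most $\sqrt2$, and it shrinks the product of the other axes by at least $2^{g-n/2}$. Other closings enlarge no axis. By Lemma 2,
$$\mu_d(\hat P_t^{1/2})\le2^{-B_S/d+o(L)}\mu_d(P_t^{1/2}). \tag{9}$$

Let $\Pi$ project orthogonally onto $N=O_{S^c}^\perp$. For $i\notin S$, $\|\pi_i\hat P_t^{1/2}\|\le\Theta\sigma_{d+1}$. Thus
$$\|F(I-\Pi)\hat P_t^{1/2}\|\le C\|F\|\Theta\sigma_{d+1}\le\sigma_d/(2\Theta).$$
The $d$ largest singular values of $F\hat P_t^{1/2}$ are at least $\sigma_d/\Theta$. By Weyl's inequality, they are at most twice those of $F\Pi\hat P_t^{1/2}$. In particular $d\le\dim N$, and
$$\mu_d(P_{t+1}^{1/2})\le2L\,\mu_d(F|_N)\,\mu_d(\hat P_t^{1/2}).$$
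By (9) and Lemma 1, the $d$-th term has $L^2$ norm at most $2^{-3c_0L+o(L)}V_t\le\rho V_t/n$. ∎

**Service blocks.** For the first $L$ slots, every sensor sends fresh uniform random bits. A random bit is *hidden* if the user receives it and the eavesdropper misses it. The next $L$ slots carry an *alarm bit*. The remaining slots carry an $n$-bit *parity word*, followed by relief reports. Alarm bits and parity words are specified in Section III-B.

The frames are assigned cyclically to the $2^M$ subsets of $\mathcal M$. Suppose the frame is assigned to $S$ and $V_t\le V^\sharp:=2^{L+1}\Gamma V_*$. Then each sensor $i\notin S$ sends one report with $\Delta=1$ for each vector of a fixed orthonormal basis of $O_i$. These *relief reports* are listed in a fixed order, and each has the least length that is ripe once its predecessors are closed. If all are delivered, all are closed in order. Otherwise none is closed.

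A relief report has $a\le g+O(\log L)$ and $a=O(L)$. We fix $Z_0$ so large that, for large $L$, the plaintext of a service block is delivered with conditional probability at least $1-1/L$. We then fix $Z$ with $c_0Z\ge C_1Z_0+2$.

To bound the error, we compare two runs of the system with the same acknowledgments, marking the second by primes. Put $e_t=A_u^{k_t}(\theta-\theta')$. Block $t$ is *clean* if its delivered plaintexts agree and all $|\tilde v_{i,t}|,|\tilde v'_{i,t}|\le\frac12$. Let $\mathsf n(s,t)$ count the blocks among $s,\dots,t-1$ that are not clean.

**Lemma 4.** The vectors $\chi_i$ can be chosen from past acknowledgments so that any two runs satisfy
$$|e_t|\le\Psi_t\,(2+|e_0|)^p\max_{0\le s\le t}2^{s-t}\beta^{\mathsf n(s,t)}. \tag{10}$$
Here $p,\beta>1$ depend on $L$, the variable $\Psi_t$ depends only on the acknowledgments in blocks $0,\dots,t-1$, and $\sup_t\mathbb E\Psi_t^2<\infty$.

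*Proof.* Put $\alpha=L^{-3/4}$, $p=1+(n+1)/\alpha$, and
$$\kappa_1=n^22^\ell\|F\|,\qquad \kappa_2=\kappa_1\|F\|/\rho,\qquad \kappa_3=\kappa_2\Gamma V_*/\rho.$$
We will have $|\chi_i|\le2^{-\ell}/V_t$.

*Step 1: a list of candidates.* We maintain a countable list of *cells* $c+\mathcal B(P_t)$ with weights $\omega$. Initially the centers are $c\in n^{-1}\mathbb Z^n$, with $\omega=(1+|c|)^{-p}$. At the start of an ordinary block with $V_t<V_*$, the cells with $|c|\le\kappa_3$ are replaced by *new cells* of weight 1. Their centers form a fixed finite 1-net of the ball of radius $\kappa_3+V_*$, so they cover the cells they replace.

Call a vector $e$ *consistent* with a block if

- $\mathrm{dist}(f^\top e,2^a\Delta\mathbb Z)\le2\Delta$ for every closed report, and
- $\mathrm{dist}(\chi_i^\top e,\mathbb Z)\le2\cdot2^{-\ell}$ for every delivered check word.

If block $t$ is clean, then $e_t$ is consistent.

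Let $z$ be the difference of two consistent points of one cell. We claim that $z^\top P^{-1}z\le4+16j$ after $j$ closings. This holds for $j=0$. At the next closing, the claim gives $|f^\top z|\le\sqrt{20L}\,|f|_P$, which is less than $2^a\Delta-4\Delta$ by (7). Since $f^\top z$ is within $4\Delta$ of $2^a\Delta\mathbb Z$, we get $|f^\top z|\le4\Delta$, which proves the claim. Thus $z\in L\mathcal B(\hat P_t)$ and $F_tz\in\mathcal B(P_{t+1})$.

A cell containing a consistent point $c^*$ receives one *regular child*, with center $F_tc^*$ and weight $2\omega$. This child contains the images of all consistent points of the cell. Every cell also receives *extra children* of weight $2\omega/\beta$, which cover its whole image under $F_t$ and are centered in that image. By (6) and (8), a number $N_L$ of them suffices, depending only on $L$. Fix $\beta>1$ with $N_L\beta^{-\alpha}\le2^{-\ell}$. The children form the next list.

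By induction, $e_t$ lies in a cell of weight at least $\Omega_t$. Here $\Omega_0=(2+|e_0|)^{-p}$, and $\Omega_{t+1}$ equals $\min\{1,2\Omega_t\}$ after a clean block and $\min\{1,2\Omega_t/\beta\}$ otherwise. Define the *size* of a cell as $\varsigma=|c|+\kappa_2V_t$, and put
$$\Phi_t=\sum_{\text{cells}}(\omega\varsigma)^\alpha,\qquad\Psi_t=\Phi_t^{1/\alpha},$$
with the sum taken before any replacement. Then $|e_t|\le\Psi_t/\Omega_t$, which gives (10). The choice of $p$ makes $\Phi_0$ finite.

*Step 2: the check vectors.* In an ordinary block, call a cell *far* if it is not new and $|c|>\kappa_1V_t$. For such a cell put $S(c)=\{i:|\pi_ic|\ge|c|/\|F\|\}$. Call it *exceptional* if $\mathrm{dist}(\chi_i^\top c,\mathbb Z)\le3\cdot2^{-\ell}$ for some $i\in S(c)$.

Draw the coordinates of $\chi_i$, in an orthonormal basis of $O_i$, independently and uniformly from $[0,2^{-\ell}/(nV_t)]$. For $i\in S(c)$, one coordinate alone moves $\chi_i^\top c$ over an interval of length at least 1. A far cell is therefore exceptional with probability at most $12M2^{-\ell}$. Fix vectors for which the exceptional cells contribute at most $12M2^{-\ell}\Phi_t$ to $\Phi_t$.

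*Step 3: the drift.* Every child has size
$$\varsigma'\le|F_tc|+\|F_t\|V_t+\kappa_2V_{t+1}\le2L\|F_t\|\varsigma. \tag{11}$$
Consider a cell in an ordinary block that is neither new nor exceptional. We bound the three middle terms of (11) in conditional $L^2$ norm, on the event that it has a regular child.

The second term is at most $\rho\varsigma$. So is the third, by Lemma 3 if $V_t\ge V_*$, and because $|c|>\kappa_3$ otherwise. So is the first if the cell is not far.

For a far cell, put $S=S(c)$ and $N=O_{S^c}^\perp$. Then $\mathrm{dist}(c,N)\le C|c|/\|F\|$, so $N\ne0$ and $|Fc|\le(\|F|_N\|+C)|c|$. A regular child exists only if no check word from $S$ is delivered, which forces $B_S\le M\ell$. By Lemma 1 with $d=1$, the first term has norm at most
$$(\|F|_N\|+C)\,|c|\,2^{M\ell}\|2^{-B_S}\|_2\le\rho\varsigma.$$

The children of new cells contribute at most a constant $C_L$ to $\Phi_{t+1}$. Minkowski's inequality now gives, conditionally on the past,
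$$\|\Phi_{t+1}\|_{2/\alpha}\le\big[(6\rho)^\alpha+(12M+1)2^{-\ell}(4\Gamma)^\alpha\big]\Phi_t+C_L\le2^{-c_0\alpha L}\Phi_t+C_L.$$
The last step uses $1\ll\alpha L\ll\ell$. In a service block, (11) gives $\Phi_{t+1}\le2^{(C_1Z_0+1)\alpha L}\Phi_t$. The factor over a whole frame is at most $2^{-\alpha L}<1$. Hence $\sup_t\|\Phi_t\|_{2/\alpha}<\infty$. ∎

Let $T=(Z+Z_0)L$ be the frame length, and number the frames from 1. Let $J_S(\nu',\nu)$ be the number of plaintext bits minus the number of hidden bits sent by $S$ in frames $\nu'+1,\dots,\nu$. The next lemma provides the surplus needed for secrecy.

**Lemma 5.** For large $L$, there is an $\eta>0$ such that, almost surely as $\nu\to\infty$, every nonempty $S$ satisfies
$$\max_{0\le\nu'\le\nu}\big[J_S(\nu',\nu)-(h(S)-\eta)(\nu-\nu')T\big]=o(\nu).$$

*Proof.* Let $Y_\nu$ be the value of $V_t$ at the start of the $\nu$-th service block. Lemma 3 and the choice of $Z$ give
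$$\mathbb E[Y_{\nu+1}\mid\text{past}]\le\rho^Z\Gamma^{Z_0}Y_\nu+2\Gamma V_*\le2^{-L}(Y_\nu+V^\sharp).$$
Thus $\sup_t\mathbb EV_t<\infty$, and $\log V_t=o(t)$ almost surely by the Borel–Cantelli lemma.

The process $\log(Y_\nu+2^{-L}V^\sharp)$ is nonnegative and has bounded increments. By Jensen's inequality, its drift is at most $2-L\cdot\mathbf 1\{Y_\nu>V^\sharp\}$. Call a frame *bad* if $Y_\nu>V^\sharp$ or its service plaintext is not fully delivered. By the strong law for martingales, at most $3(\nu-\nu')/L+o(\nu)$ of the frames $\nu'+1,\dots,\nu$ are bad, uniformly in $\nu'$.

Let $\mathcal D_S$ be half the log-determinant of the quadratic form $|f|_P^2$ on $O_S$. At the start of block $t$, $0\le\mathcal D_S\le n\log V_t$. It changes as follows.

- A closing by a sensor in $S$ lowers it by exactly the gain, because $P'=P-Pff^\top P/(\Delta^2+|f|_P^2)$ and $f\in O_S$.
- A closing by another sensor does not raise it.
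- The update (6) raises it by at most $(k_{t+1}-k_t)h(S)+n\log L$.

Suppose that $O_S\cap O_{S^c}$ contains a unit vector $f$. In the service block of a good frame assigned to $S$, the sensors outside $S$ reduce $|f|_P$ from at least $2^{c_1L}$ to at most $C$. Since $P$ only decreases, they lower $\mathcal D_S$ by at least $c_1L-\log C$.

In a good frame, the plaintext of $S$ exceeds its gains by $o(L)$. In a bad frame, the excess is $O(L)$. Summing the changes of $\mathcal D_S$ bounds the plaintext of $S$ in the window by
$$(\nu-\nu')\big[h(S)T+o(L)-2^{-M}c_1L\cdot\mathbf 1\{O_S\cap O_{S^c}\ne0\}\big]+o(\nu).$$
If $S$ contains a shielded sensor, it sends at least $c_2L(\nu-\nu')-o(\nu)$ hidden bits, with $c_2>0$ independent of $L$. The lemma follows from (3). ∎

We now fix $L$, and with it $p$ and $\beta$. The joint law of the schedule, the hidden-bit counts and $(\Psi_t)$ does not depend on $k_0$.

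### B. Privacy Mechanism With Plant-Generated Keys

The public seed consists of independent uniformly random functions $H_{i,\nu}$, $\nu\ge0$, from the countable set of keys to bit strings.

**Set-up rates.** We have $h(S)+h(S')=h(S\cup S')+\log|\det(A_u^\top|_{O_S\cap O_{S'}})|$, so $h$ is submodular. Let $\varphi_i\ge0$ be the increase of $h$ when $i$ joins its predecessors, averaged over all orderings of $\mathcal M$. Put $\varphi(S)=\sum_{i\in S}\varphi_i$. Submodularity gives
$$h(\mathcal M)-h(S^c)\le\varphi(S)\le h(S). \tag{12}$$
The right inequality is strict when $O_S\cap O_{S^c}\ne0$, as an ordering that starts with $S^c$ shows.

**Set-up phase.** Starting in slot $k_0$, every sensor sends fresh random bits for $k_0$ slots. Its first key $K_{i,1}$ consists of $\lfloor\xi_{i,0}\rfloor$ and its delivered random bits. It then sends its alarm bit and the hash $H_{i,0}(K_{i,1})$, of length $\lceil\varphi_ik_0+\sqrt{k_0}\rceil$. The phase lasts $D_0$ slots, a large enough multiple of $k_0$ that delivery succeeds with probability tending to one.

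Let $J_S^0$ be the number of hash bits minus the number of hidden set-up bits of $S$. By (3), (12) and the law of large numbers, we may decrease $\eta$ so that, with probability tending to one as $k_0\to\infty$,
$$J_S^0\le(h(S)-\eta)k_0\quad\text{for all nonempty }S. \tag{13}$$
The user tests the hashes against the finite set
$$\mathcal K=\big\{(\lfloor\pi_iA_u^{k_0}\vartheta+u_i\rfloor)_{i\in\mathcal M}:\ |\vartheta|\le k_0^2,\ |u_i|\le k_0\big\}.$$

**Parameters.** Put $\zeta=\eta/[2(2n+h(\mathcal M)+M)]$. Choose $\delta\in(0,\frac14]$ with $\beta^{16M\delta}\le2^{\zeta/2}$. Let $\Xi_i(s)=\sum_{j\le s}|\tilde v_{i,j}|$. Choose $\Lambda\ge24\ln\beta$ in (5) so large that Markov's inequality gives
$$\Pr\{\Xi_i(s)>\delta k_s/3\}\le(2\beta)^{-12k_s}\quad\text{for all }i,s. \tag{14}$$
The starting time $k_0$ is chosen last and is large.

**Encryption.** In frame $\nu$, sensor $i$ adds the successive bits of $H_{i,\nu}(K_{i,\nu})$ to its plaintext modulo 2. A repeated packet repeats its ciphertext. Random bits and alarm bits are not encrypted.

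In the service block $t$ of frame $\nu$, the parity word is $u_{i,t}\bmod2$, where $u_{i,t}=\lfloor2^{-\zeta k_t}\xi_{i,t}\rfloor$. The key $K_{i,\nu+1}$ is $K_{i,\nu}$ with the newly delivered random bits appended. The vector $u_{i,t}$ is appended as well if $\Psi_t\le k_t$ and all parity words were delivered.

**Alarms and the flag.** The alarm bit of sensor $i$ is 1 from the start if $|\pi_iA_u^{-k_0}\xi_{i,0}|>k_0$. It is also 1 in block $t$ if, for some $s<t$,
$$\sum_{j\le s}|\xi_{i,j}-\pi_iF_j^{-1}\xi_{i,j+1}|>\delta k_s. \tag{15}$$
Since $O_i^\perp$ is invariant, $\pi_iF_j^{-1}\pi_i=\pi_iF_j^{-1}$. The $j$-th summand therefore equals $|\tilde v_{i,j}-\pi_iF_j^{-1}\tilde v_{i,j+1}|$.

The user raises the flag before block 0 unless all set-up hashes and alarm bits arrive, no alarm is reported, and exactly one tuple in $\mathcal K$ matches the hashes. It raises the flag before a later block $t$ in two cases:

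- an alarm has been reported;
- $t\ge k_0$ and some sensor delivered no alarm bit in blocks $\lceil t/2\rceil,\dots,t-1$.

Once the flag is raised, the plaintext is sent unencrypted. The probability of this event will be absorbed into $\varepsilon$. Let $\tau\le\infty$ be the first unencrypted block.

### C. Estimation Performance for the Legitimate User

**Theorem 2.** Under Assumption 1, (C1) and (C2), the code is available for every sufficiently large $k_0$.

*Proof.* Fix $t$. Draw two runs that are conditionally independent given the user's information at the start of block $t$. The conditional mean of $A_u^{k_t}\theta$ has mean-square error $\frac12\mathbb E|e_t|^2$. Given the acknowledgments alone, each run's plant and noise have their original law. Block lengths and the delay are bounded, so it suffices to prove $\sup_t\mathbb E|e_t|^2<\infty$.

Call a run *tame at* $s$ if $\Xi_i(s)\le4\delta k_s$ for all $i$. Put $t^*=\min\{t,\tau\}$, which is the same in both runs.

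*Step 1: tame runs have equal keys.* Suppose that $t^*>0$ and that both runs are tame at every $s<t^*$. No alarm was reported in the set-up, so $|\theta|,|\theta'|\le Ck_0$, and both initial tuples lie in $\mathcal K$. The match was unique, so the first keys agree and $|e_0|\le Ck_0$.

Assume that the keys agree through the frame of a service block $s<t^*$. Then the delivered plaintexts agree through block $s$, and at most $2\sum_i(\Xi_i(s)+\Xi'_i(s))\le16M\delta k_s$ of these blocks are not clean. If $u_{i,s}$ is appended, then $\Psi_s\le k_s$, and (10) gives
$$|\xi_{i,s}-\xi'_{i,s}|\le k_s(2+Ck_0)^p2^{\zeta k_s/2}+8\delta k_s\le2^{\zeta k_s}.$$
The entries of $u_{i,s}$ and $u'_{i,s}$ thus differ by at most 1. They have equal parity, so they are equal. By induction, the delivered plaintexts agree in all blocks before $t$.

*Step 2: an untame run is soon flagged.* Suppose that $\tau>j\ge k_0$. Then no sensor satisfies (15) for any $s<\lceil j/2\rceil$. Since all $\|F_s^{-1}\|\le\frac12$, these $s$ satisfy
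$$\Xi_i(s)\le\delta k_s+\tfrac12\Xi_i(s+1).$$
Also $k_{s+1}\le\frac32k_s$. By backward induction, a run that is tame at $\lceil j/2\rceil$ is tame at all earlier times.

Let $t_b=t^*$ if one of the runs is not tame at some $s<t^*$, and let $t_b=0$ otherwise. If $t_b=j+1>k_0$, one run is therefore not tame at some $s\ge j/2$. By (14), this has probability at most $C(2\beta)^{-6j}$ given the acknowledgments. Hence the conditional expectation of $\beta^{6t_b}$ is bounded, uniformly in $t$ and in the acknowledgments.

*Step 3: the moment bound.* The delivered plaintexts agree in blocks $t_b,\dots,t-1$. By (10),
$$|e_t|\le\Psi_t\cdot(2+|e_0|)^p\cdot\beta^{t_b}\cdot\max_{s\le t}2^{s-t}\beta^{2\sum_{j=s}^{t-1}\sum_i(|\tilde v_{i,j}|+|\tilde v'_{i,j}|)}.$$
Given the acknowledgments, $\Psi_t$ is fixed and the other three factors have uniformly bounded sixth moments. For the last factor, (5) and the Cauchy–Schwarz inequality give the bound $\sum_{s\le t}2^{6(s-t)}2^{t-s}$. Hölder's inequality yields $\mathbb E|e_t|^2\le C'\,\mathbb E\Psi_t^2$ with $C'$ independent of $t$. Lemma 4 completes the proof. ∎

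### D. Confidentiality Analysis: Eavesdropper's Performance

We first measure how much randomness the keys contain.

**Lemma 6.** Let $i_1,\dots,i_m$ be distinct sensors, $S_l=\{i_1,\dots,i_l\}$, and $j_1,\dots,j_m\ge0$ integers. The set of $\vartheta$ with $|\vartheta|\le R$ and $|\pi_{i_l}A_u^{j_l}\vartheta|\le R$ for all $l$ has volume at most
$$CR^n\,2^{-\sum_lj_l(h(S_l)-h(S_{l-1}))}.$$

*Proof.* Put $N_l=O_{S_l}^\perp$. Decompose $\vartheta$ into components $\vartheta_l\in N_{l-1}\cap N_l^\perp$ and a last component in $N_m$. The $l$-th constraint involves only $\vartheta_1,\dots,\vartheta_l$. On $N_{l-1}/N_l$, the map $\pi_{i_l}$ is injective and $A_u$ has log-determinant $h(S_l)-h(S_{l-1})$. Given the earlier components, $\vartheta_l$ is thus confined to a set of volume at most $CR^{\dim(N_{l-1}/N_l)}2^{-j_l(h(S_l)-h(S_{l-1}))}$. Fubini's theorem gives the claim. ∎

**Theorem 3.** Under Assumption 1, (C1) and (C2), for every $\varepsilon>0$ the code is $\varepsilon$-confidential once $k_0$ is large enough.

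*Proof.* All limits below are as $k_0\to\infty$. Put $T_\nu=k_0+\nu T$.

*Step 1: typical behavior.* Let $\mathsf G\in\mathscr X$ be the event that $|\theta|\le\sqrt{k_0}$ and $\Xi_i(s)\le\delta k_s/3$ for all $i,s$. By (14), $\Pr\{\mathsf G\}\to1$. No alarm occurs on $\mathsf G$, since the sum in (15) is at most $\frac32\Xi_i(s+1)\le\delta k_s$.

Let $\mathsf H$ be the event, determined by the channel outcomes, that all of the following hold.

- The set-up is delivered, and the flag is never due to missing alarm bits.
- Inequality (13) holds, and for all nonempty $S$ and $\nu'\le\nu$,
$$J_S(\nu',\nu)\le(h(S)-\eta)(T_\nu-T_{\nu'})+\zeta T_\nu. \tag{16}$$
- Every key $K_{i,\nu}$ contains a quantized sample taken no earlier than $(1-\zeta)T_\nu$.

We have $\Pr\{\mathsf H\}\to1$. Missing alarm bits trigger the flag at $t\ge k_0$ with probability exponentially small in $t$. Inequality (16) follows from Lemma 5. Finally, $\sum_t\Pr\{\Psi_t>k_t\}\le C\sum_tk_t^{-2}\to0$, and the gaps between frames in which all parity words arrive are almost surely $o(\nu)$.

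On $\mathsf G$, the true initial tuple lies in $\mathcal K$. A tuple that differs from it exactly on $S$ comes from some $\vartheta$ with $|\vartheta-\theta|\le2k_0^2$ and $|\pi_iA_u^{k_0}(\vartheta-\theta)|\le3k_0$ for $i\notin S$. By Lemma 6 with $R=3k_0^2$, the unit neighborhood of the set of such points $A_u^{k_0}\vartheta$ has volume at most $Ck_0^{2n}2^{k_0(h(\mathcal M)-h(S^c))}$. There are thus at most $k_0^{O(1)}2^{k_0(h(\mathcal M)-h(S^c))}$ such tuples. Each matches the hashes with probability at most $2^{-\varphi(S)k_0-\sqrt{k_0}}$. By (12), the probability of a false match tends to zero.

With probability tending to one, the system therefore coincides with an idealized system in which all alarm bits are zero and the flag is never raised. We analyze that system.

*Step 2: collisions.* Fix a finite number of frames, channel outcomes in $\mathsf H$, and all random bits that are not hidden. Let $\mathbf c$ be the string of all set-up hashes and ciphertext bits. Its length $N_c$ is now fixed. We give the eavesdropper all of $\mathbf c$, the seed $H$, and everything just fixed.

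For $\mathsf A\in\mathscr X$, put $p_{\mathsf A}=\Pr\{\mathsf A\cap\mathsf G\}$ and $\mathsf m_H(z)=\Pr\{\mathbf c=z,\ \mathsf A\cap\mathsf G\mid H\}$. Take two runs with independent plants and hidden bits. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big(\sum_z|\mathsf m_H(z)-p_{\mathsf A}2^{-N_c}|\Big)^2\le\mathbb E\big[\mathbf 1_{\mathsf A\cap\mathsf G}\mathbf 1'_{\mathsf A\cap\mathsf G}\,2^{N_c}\Pr\nolimits_H\{\mathbf c=\mathbf c'\}\big]-p_{\mathsf A}^2. \tag{17}$$

Different keys give independent uniform pads, and keys that once differ stay different. Let $I=\{i:K_{i,1}=K'_{i,1}\}$. For $i\in I$, let $\nu_i\ge1$ be the last frame within the horizon in which the keys of sensor $i$ agree. Then $2^{N_c}\Pr_H\{\mathbf c=\mathbf c'\}\le2^b$, where $b$ counts the hash and plaintext bits of each $i\in I$ through frame $\nu_i$. Pairs with $I=\emptyset$ thus contribute at most $p_{\mathsf A}^2$ to the expectation in (17).

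Fix $I=\{i_1,\dots,i_m\}\ne\emptyset$ and values $\nu_{i_1}\ge\dots\ge\nu_{i_m}$. Write $\nu(l)=\nu_{i_l}$, $\nu(m+1)=0$, $S_l=\{i_1,\dots,i_l\}$ and $\bar T=T_{\nu(1)}$. Equality of the keys imposes two independent requirements.

First, the hidden bits of each $i\in I$ sent before frame $\nu_i$ agree. Each does so with probability $\frac12$, independently.

Second, when both runs are in $\mathsf G$, the vector $\theta-\theta'$ lies in the set of Lemma 6 with $R=2^{2\zeta\bar T}$ and fixed times $j_l\ge(1-\zeta)T_{\nu(l)}$. This vector has a bounded density.

These pairs therefore contribute at most $C\,2^{E+(2n+h(\mathcal M))\zeta\bar T}$, where $C$ does not depend on $k_0$ and
$$E=J_I^0+\sum_{l=1}^m\big[J_{\{i_l\}}(0,\nu(l))-T_{\nu(l)}(h(S_l)-h(S_{l-1}))\big].$$
Summation by parts, followed by (13) and (16), gives
$$E=J_I^0-k_0h(I)+\sum_{l=1}^m\big[J_{S_l}(\nu(l+1),\nu(l))-(T_{\nu(l)}-T_{\nu(l+1)})h(S_l)\big]\le-\eta\bar T+M\zeta\bar T.$$
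By the choice of $\zeta$, the right side of (17) is at most
$$C\sum_{\nu\ge1}(\nu+1)^M2^{-\eta(k_0+\nu T)/2}.$$
This tends to zero, uniformly in $\mathsf A$, the horizon and the conditioning.

*Step 3: conclusion.* Let $\mathsf E$ be an event of the eavesdropper's record over a finite horizon. Let $\mathsf Q(\mathsf E)$ be its probability in the idealized system when $\mathbf c$ is replaced by independent uniform bits. For large $k_0$, Steps 1 and 2 give
$$|\Pr\{\mathsf A\cap\mathsf E\}-\Pr\{\mathsf A\}\mathsf Q(\mathsf E)|\le\varepsilon/2$$
for all $\mathsf A$ and all such $\mathsf E$. Taking $\mathsf A$ to be the sure event gives $|\Pr\{\mathsf E\}-\mathsf Q(\mathsf E)|\le\varepsilon/2$. Finite-horizon events approximate every event of $\mathscr E$, so the code is $\varepsilon$-confidential. ∎

Theorems 2 and 3 prove part 1 of Theorem 1.

### E. Necessity of the Conditions

The proofs in this subsection allow arbitrary broadcasts.

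*Proof of Theorem 1, part 2.* Let $W$ violate (C1), with $d=\dim W$ and $S=\{i:C_{i,u}W\ne0\}$. Split $x_k$ into its orthogonal projection $x^W_k$ onto $W$ and the remainder, which evolves autonomously. Let $\mathcal S$ consist of the whole trajectory of the remainder, the seed, and the measurement noise and private randomness of $S^c$.

Fix the acknowledgments, and let $z^k$ be the packets delivered by $S$ through slot $k$. The user's information is a function of $(\mathcal S,z^k)$. Given $\mathcal S$, the process $x^W$ has system matrix $A_u|_W$, a known input and nondegenerate i.i.d. Gaussian noise.

Let $\mathcal N_k=2^{\frac2d\mathsf h(x_k^W\mid\mathcal S,z^k)}$, where $\mathsf h$ is differential entropy. Receiving $b$ bits lowers this entropy by at most $b$. The conditional entropy-power inequality therefore gives, for some $c>0$,
$$\mathcal N_{k+1}\ge2^{-\frac2d\sum_{i\in S}r_i\gamma_{i,k+1}}\big(|\det(A_u|_W)|^{2/d}\mathcal N_k+c\big).$$
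Now average over the acknowledgments, noting that $\mathcal N_k$ depends only on those up to slot $k$. Since $W$ violates (C1), $\mathbb E\mathcal N_{k+1}\ge\mathbb E\mathcal N_k+c'$ with $c'>0$. The user's mean-square error is at least $d\,\mathbb E\mathcal N_k/(2\pi e)$, which diverges. ∎

*Proof of Theorem 1, part 3.* Let $U$ violate (C2). Since $O_{\mathcal M}=\mathbb R^n$, we have an invariant splitting $\mathbb R^n=O_{U^c}^\perp\oplus O_U^\perp$ whose first summand is nonzero. Mark the two components by superscripts $a$ and $b$. Assume $R_i\ge\sigma^2I$ with $\sigma\ge1$, and fix $k\ge\sigma^2$.

Let $X$ consist of $x_0^a$, $x_0^s$, all process noise, and the measurement noise and private randomness of $U$. It determines $x^a_k$, the measurements of $U$, and all $q_{i,j}$ in (4). Let $Y$ consist of $\theta^b$ and the vectors $q_{i,j}+v_{i,j}$ for $i\notin U$, $j\le k$. It determines the measurements of $U^c$ through time $k$.

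Given $X$, the vector $Y$ is Gaussian with a fixed nonsingular covariance. After whitening, $Y-m(X)$ is standard normal and independent of $X$, for a function $m$ with
$$\mathbb E|m(X)|^2\le Ck/\sigma^2,\qquad\mathbb E|Y|^2\le Ck.$$
The constant $C$ does not depend on the $R_i$. We attach the private randomness of $U^c$ to $Y$, which does not affect the likelihood ratio below.

Let $\mathcal T$ consist of the seed, the broadcasts and the delivered packets of $U$ through slot $k$. The eavesdropper knows $\mathcal T$. The user's estimate of $x^a_k$ has the form $\hat x(\mathcal T,Y)$. Each public message is a function of the preceding transcript, the acknowledgments, and one of $X$ and $Y$. Hence the pairs $(X,Y)$ that produce a given transcript form a product set.

Draw $(X',Y')$ as a conditionally independent copy of $(X,Y)$ given $\mathcal T$. By the product property, exchanging $Y$ and $Y'$ multiplies the joint density by $e^{-\mathcal L}$, where
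$$\mathcal L=(m(X)-m(X'))^\top(Y-Y'),\qquad\mathbb E|\mathcal L|\le4Ck/\sigma.$$
Choose $\lambda_0>1$ below all eigenvalue moduli of $A_u$, and choose $\sigma\ge64C/\ln\lambda_0$. Splitting according to whether $\mathcal L>k\ln\lambda_0$, an available code gives
$$\Pr\{|x_k^a-\hat x(\mathcal T,Y')|>\lambda_0^k\}\le\tfrac1{16}+\lambda_0^k\Pr\{|x_k^a-\hat x(\mathcal T,Y)|>\lambda_0^k\}\le\tfrac1{16}+O(\lambda_0^{-k}).$$

Take a coordinate of $x^a_k$ in a fixed basis of $O_{U^c}^\perp$. Its standard deviation grows faster than $\lambda_0^k$. Let $\phi$ be this coordinate normalized to unit variance, and let $\hat s$ be the sign of the same coordinate of $\hat x(\mathcal T,Y')$. Then $\hat s\ne\mathrm{sign}\,\phi$ with probability at most $\frac1{16}+o(1)$. Since $\hat s$ and $\phi$ are conditionally independent given $\mathcal T$,
$$\|\mathbb E[\phi\mid\mathcal T]\|_2\ge\mathbb E[\phi\hat s]\ge\sqrt{2/\pi}-\tfrac12-o(1)>\tfrac14$$
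for large $k$. The eavesdropper thus removes more than $\frac1{16}$ of the variance of $\phi$. ∎

The last statement of Theorem 1 follows from parts 1–3 and (2). We finally show that Definition 1 cannot be replaced by a bound on mutual information when exposed sensors are indispensable.

**Proposition 1.** Let Assumption 1 hold, let $S$ be the set of shielded sensors, and suppose $W=O_S^\perp\ne0$. Then every available code leaks at least $k\log|\det(A_u|_W)|-O(1)$ bits about the state trajectory $x$ by time $k$.

*Proof.* Condition on the seed and the acknowledgments. Let $\mathcal S$ consist of the trajectory modulo $W$ and the measurement noise and private randomness of $S$. Let $z_j$ be the packets that exposed sensors deliver in slot $j$. Let $\mathcal T_j$ collect these packets and the broadcasts through slot $j$.

Given $x$, the inputs of the exposed sensors are independent of $\mathcal S$. By the product property, this remains true given $\mathcal T_{j-1}$. Hence $I(x;z_j\mid\mathcal T_{j-1})\ge I(x;z_j\mid\mathcal S,\mathcal T_{j-1})$. The broadcasts are functions of $\mathcal S$ and the earlier transcript, so summation gives
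$$I(x;\mathcal T_k)\ge I(x;\mathcal T_k\mid\mathcal S)\ge\mathsf h(x_k^W\mid\mathcal S)-\mathsf h(x_k^W\mid\mathcal S,\mathcal T_k).$$
The first entropy is at least $k\log|\det(A_u|_W)|-O(1)$. The average of the second is bounded above because the code is available. ∎

## IV. Examples

**Example 1 (distinct eigenvalues).** Let the eigenvalues of $A_u$ be distinct, and let every sensor observe some unstable mode. Join two sensors when they observe a common unstable mode. Then (C2) says that every connected component of this graph contains a shielded sensor. For instance, let sensor 1 observe mode 1, and let sensor $i\ge2$ observe modes $i-1$ and $i$. Under (C1), any positive probability of a critical event on channel 1 protects all $M$ modes, although the other $M-1$ channels are fully intercepted.

**Example 2 (an intercepted sensor can create privacy).** Let $A=\lambda I_2$ with $\lambda>1$, and let
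$$C_1=[1\ \ 0],\qquad C_2=[0\ \ 1],\qquad C_3=[1\ \ 1].$$
Take one-bit packets and the reception probabilities $0.9,\ 0.95,\ 0.85$ used in [1]. Let only sensor 1 be shielded. No two sensors share a direction, yet (C2) holds because any two of them span the plane.

For the plane, (C1) reads $\lambda^2\cdot0.55\cdot0.525\cdot0.575<1$. The most demanding line gives the weaker inequality $\lambda^2\cdot0.325\cdot0.3625<1$. Private fusion is therefore possible exactly when $\lambda<2.454\ldots$, which is also the threshold without an eavesdropper.

If the fully intercepted sensor 3 is removed, then $U=\{2\}$ violates (C2). For every $\lambda>1$, private fusion then becomes impossible once the measurement noise is large enough.

## V. Conclusions

For Gaussian plants with nondegenerate noise and no eigenvalue on the unit circle, we have characterized when keyless private fusion is possible at every measurement-noise level. The channels need only support bounded estimation, and each exposed group that observes an unstable direction must share one with the other sensors. A single imperfectly tapped channel can then protect the whole network against an optimal eavesdropper.

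The construction establishes existence and is not computationally efficient. The user's error is bounded but not optimal, and our bound on it grows as $\varepsilon$ decreases. We have not treated sensors that hear only their own acknowledgments. We also leave open whether strongly correlated, low-noise measurements can replace (C2).
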